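\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\Was}{\operatorname{W}_2}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gro}{\gamma_{\mathrm{RO}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
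\newcommand{\one}{\mathbf{1}}

\title{Data-Driven Wasserstein Regret-Optimal Control over Long Horizons:\\ Exact Value and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein distributionally robust regret-optimal (DR-RO) control when the nominal distribution is the empirical distribution of $N$ independent disturbance trajectories. The setting is full-information linear-quadratic control over $T$ steps, with the Riccati terminal weight and a Wasserstein-2 ball of radius $r\sqrt T$, $r>0$. All causal controllers, linear or not, are allowed, and we let $T\to\infty$ with $T^{-1}\log N\to\alpha<\infty$. For data from any zero-mean, finite-variance stationary function of an iid sequence, we determine the limit of the optimal time-averaged regret. It is the value of a transport problem in which the adversary has a mutual-information budget $\alpha$ and acts during only a fraction of the horizon. At $\alpha=0$ the limit is $r^2$ times the optimal worst-case regret, whatever the data distribution. For standard white Gaussian data we give a frequency-domain formula, which tends to the infinite-horizon DR-RO value of Kargin, Hajar, Malik and Hassibi as $\alpha\to\infty$. We then consider all methods of learning a near-optimal DR-RO controller for an unknown, possibly nonstationary, nominal law of bounded power. For $p$-dimensional disturbances, a power bound of at least $p$ and any plant with nonzero $H_2$ regret, the minimax excess regret is of exact order $\e^{-2\alpha/p}$, that is, $N^{-2/(pT)}$. Centering the ball at the empirical distribution attains this order.
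\end{abstract}

\section{Introduction}

A controller is usually designed from a finite record of past disturbances and then run against new ones. Stochastic control treats the model fitted to that record as exact, while robust control discards the record and keeps only an energy bound. Two frameworks aim at the ground between these positions.

\paragraph{Regret-Optimal (RO) Control.} Here a causal controller is compared with a clairvoyant one that knows the whole disturbance sequence \cite{sabag,goel}. With full information, the smallest achievable regret per unit of disturbance energy, $\gro$, is the value of a Nehari problem. No statistical information enters the design.

\paragraph{Distributionally Robust (DR) Control.} Here performance is guaranteed over a Wasserstein ball of distributions. Much of the literature assumes temporal independence \cite{yang,taskesen}. Al Taha, Yan and Bitar \cite{taha} placed the ball around the law of the whole trajectory and minimized the worst-case expected regret. Kargin, Hajar, Malik and Hassibi \cite{kargin} scaled the radius as $r\sqrt T$ and solved the resulting infinite-horizon DR-RO problem over linear time-invariant (LTI) controllers. Algorithms and a version for the LQR cost followed \cite{kargin2,hajar}. For the finite-horizon cost problem, affine controllers are optimal when the nominal law is elliptical \cite{nylof}.

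\medskip
The infinite-horizon theory takes the nominal law as given. The main argument for Wasserstein balls, however, is that they can be centered at data \cite{mek,brouillon}. When arbitrary temporal dependence is allowed, a data point is a whole trajectory, and its dimension grows with the horizon. We ask what the long-horizon DR-RO problem becomes when it is built from $N$ trajectories, and how large $N$ must be.

\subsection{Contributions}
Our results concern the full-information problem of Section~\ref{sec:setup}, over all causal controllers, in the limit $T\to\infty$, $T^{-1}\log N\to\alpha\in[0,\infty)$.

\paragraph{The Exact Data-Driven Value.} For data from a zero-mean, finite-variance stationary function of an iid sequence, the optimal regret converges to a deterministic limit $\Phi(r,\alpha)$ (Theorem~\ref{thm:main}). The logarithm of the sample size acts as a budget of mutual information between the data and the disturbance. With subexponentially many samples the limit is $\gro r^2$, and the distribution of the data has no effect on it.

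\paragraph{A Frequency-Domain Formula.} For standard white Gaussian data, $\Phi$ is obtained from the dual objective of \cite{kargin} by subtracting a reverse water-filling term (Theorem~\ref{thm:gauss}). Thus the RO and DR-RO values are the endpoints $\alpha=0$ and $\alpha=\infty$ of one family indexed by the amount of data.

\paragraph{Sample Complexity for All Methods.} Over arbitrary nominal laws of bounded power, and under the nondegeneracy conditions of Theorem~\ref{thm:learn}, the best possible excess over the optimal DR-RO value is of order $N^{-2/(pT)}$. Accuracy $\eps$ therefore takes $(\Theta(1)/\eps)^{pT/2}$ trajectories. The lower bound holds for every design method and is derived from the exact formula.

\medskip
The closest statistical results use other benchmarks or ambiguity sets. Martin and Belgioioso \cite{martin} bound the true cost of a data-driven DR linear controller, with a sample size of order $\eps^{-\dim}$ in the dimension of the trajectory. Gao, Arora and Huang \cite{gah} obtain the rate $N^{-1/(pT)}$ for nested-distance balls. Consistency at a fixed horizon is proved in \cite{bss}, and dimension-free rates hold for classes of losses of limited complexity \cite{gao}. We know of no earlier exact long-horizon value or matching lower bound for the problem studied here.

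Several of our tools come from elsewhere. Transport with an information constraint appears in \cite{cuturi,bai}, its link with coding in \cite{cuff,saldi}, and its entropic form is used as a modeling choice in Sinkhorn DR optimization \cite{wgx}. In our problem it arises from the ordinary Wasserstein ball. We also use random list decoding \cite{elias} and almost block independence \cite{shields}. That convexity of dual potentials doubles the exponent of the rate is known for the estimation of transport costs \cite{chizat,manole}.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Boldface letters are finite-horizon block matrices. For a matrix function of frequency, $\Tr C=\frac1{2\pi}\int_0^{2\pi}\tr C(\omega)\,d\omega$, and $\|C\|_\infty$ is the essential supremum of $\|C(\omega)\|$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, $[a]_+=\max(a,0)$, and $o_P(1)$ tends to zero in probability.

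\subsection{A Linear Dynamical System}
The plant and the cost are
\[
x_{t+1}=Ax_t+B_uu_t+B_ww_{t+1},\quad x_0=0,\qquad
\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T,
\]
where $u_t\in\R^d$, $w_t\in\R^p$, $Q,R\succ0$ and $(A,B_u)$ is stabilizable. The terminal weight $P$ is the stabilizing solution of the LQR Riccati equation. A causal controller chooses $u_t$ as any Borel function of $w_1,\dots,w_t$. Put
\[
\Omega=R+B_u^\top PB_u,\quad K_{\rm lqr}=\Omega^{-1}B_u^\top PA,\quad A_K=A-B_uK_{\rm lqr},\quad
H_k=-\Omega^{-1/2}B_u^\top(A_K^\top)^kPB_w .
\]
The matrices $H_k$, $k\ge0$, decay exponentially.

\subsection{The Regret Measure}
Regret is the cost incurred minus the least cost attainable with knowledge of $w=(w_1,\dots,w_T)$. The clairvoyant cost-to-go is $x^\top Px+2x^\top g_t+\text{const}$, where $g_T=0$ and $g_t=A_K^\top(PB_ww_{t+1}+g_{t+1})$. Completing the square at each step gives the standard identity (see, e.g., \cite{foster})
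\begin{equation}\label{eq:regret}
\regret_T(\pi,w)=\|\pi(w)-\Hb_Tw\|^2,\qquad \pi_t(w):=\Omega^{1/2}(u_{t-1}+K_{\rm lqr}x_{t-1}),
\end{equation}
where $(\Hb_Tw)_t=\sum_{k=0}^{T-t}H_kw_{t+k}$ for $1\le t\le T$. The change of variables is causally invertible. We therefore identify controllers with Borel maps $\pi$ that are \emph{strictly causal}: $\pi_t$ depends only on $w_1,\dots,w_{t-1}$.

For $b\ge1$, let $\Zb_b$ minimize $\|\Zb-\Hb_b\|$ over strictly block lower triangular $\Zb$, and set
\[
\Eb_b=\Zb_b-\Hb_b,\qquad \gamma_b=\|\Eb_b\|^2 .
\]
By Arveson's distance formula \cite{arveson}, $\sqrt{\gamma_b}$ is the largest norm of a corner of $\Hb_b$ formed by block rows $1,\dots,t$ and block columns $t,\dots,b$. Up to the order of the rows, these corners are sections of the Hankel matrix $(H_{i+j})_{i,j\ge0}$. Hence $\gamma_b$ increases to the squared Hankel norm, which is the RO value $\gro$ \cite{sabag}. We also put
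\[
\sigma^2=\sum_{k\ge0}\|H_k\|_F^2,\qquad \eta_b=\sum_{k\ge0}\min(k/b,1)\,\|H_k\|=O(1/b).
\]
The number $\sigma^2$ is the optimal ($H_2$) regret per step under standard white Gaussian noise. The first block column of the Hankel matrix shows that $\sigma^2\le p\gro$.

\subsection{Data-Driven DR-RO Control}
For a nominal law $\PP$ on $\R^{pT}$ with finite second moment and for $r>0$, define
\[
\Rs_T(\pi;\PP,r)=\frac1T\sup_{\QQ:\ \Was(\QQ,\PP)\le r\sqrt T}\E_\QQ\regret_T(\pi,w),\qquad
V_T(\PP,r)=\inf_\pi\Rs_T(\pi;\PP,r).
\]
Strong duality, which holds for every nonnegative Borel loss \cite{gk,zyg}, states that
\begin{equation}\label{eq:strong}
\Rs_T(\pi;\PP,r)=\inf_{\gamma\ge0}\Big\{\gamma r^2+\frac1T\,\E_{\xi\sim\PP}\sup_w\big[\regret_T(\pi,w)-\gamma\|w-\xi\|^2\big]\Big\}.
\end{equation}
The expectation is nonnegative, so $\Rs_T/r^2$ is nonincreasing in $r$. With the triangle inequality this gives
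\begin{equation}\label{eq:cont}
\Was(\PP,\PP')\le\delta\sqrt T\quad\Longrightarrow\quad \Rs_T(\pi;\PP,r)\le(1+\delta/r)^2\,\Rs_T(\pi;\PP',r).
\end{equation}

Let $\xi^1,\dots,\xi^N\in\R^{pT}$ be independent trajectories with a common law, and let $\Ph=\frac1N\sum_i\delta_{\xi^i}$. Throughout, $N=N_T$ satisfies $T^{-1}\log N\to\alpha\in[0,\infty)$.

\begin{problem}[Data-Driven Value]\label{prob:value}
Find the limit of $V_T(\Ph,r)$ as $T\to\infty$.
\end{problem}

A \emph{design rule} maps the data, and possibly independent randomness, to a controller $\hat\pi$, with $\hat\pi(w)$ jointly measurable. Let $\mathcal P_T(B)$ be the set of all laws supported in $\{\xi:\|\xi\|\le B\sqrt T\}$.

\begin{problem}[Learning a DR-RO Controller]\label{prob:learn}
With the data drawn from $\PP$, find the order of
\[
\mathcal E_T=\inf_{\text{design rules}}\ \sup_{\PP\in\mathcal P_T(B)}\E\big[\Rs_T(\hat\pi;\PP,r)-V_T(\PP,r)\big].
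\]
\end{problem}

\section{Main Theoretical Results}
Theorems~\ref{thm:main} and~\ref{thm:gauss} address Problem~\ref{prob:value}, and Theorem~\ref{thm:learn} addresses Problem~\ref{prob:learn}. All proofs are in Appendix~\ref{app}.

\subsection{Reduction to an Information-Constrained Problem}
\begin{assumption}\label{as}
The trajectories have the law of $(\xi_1,\dots,\xi_T)$, where $\xi_t=F((U_{t+k})_{k\in\mathbb Z})$ for an iid sequence $(U_k)$ and a measurable $F$. Moreover $\E\xi_t=0$ and $0<s^2:=\E\|\xi_t\|^2<\infty$.
\end{assumption}
After centering, this covers finite-variance iid noise, stable ARMA processes driven by such noise, and all stationary Gaussian processes with a spectral density. Put
\[
\delta_b^2=\frac2b\sum_{t=1}^b\E\big\|\xi_t-\E[\xi_t\mid U_1,\dots,U_b]\big\|^2 .
\]
Martingale convergence gives $\delta_b\to0$. For iid data we take $U_t=\xi_t$, so $\delta_b=0$.

Let $\mu_b$ be the law of $(\xi_1,\dots,\xi_b)$. Let $\mathcal Q_b$ be the set of joint laws $\Gamma$ of $(\xi,w)\in\R^{pb}\times\R^{pb}$ with $\xi\sim\mu_b$ and $\E\|w\|^2<\infty$. The unavoidable regret, the transport cost and the information of $\Gamma$, per step, are
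\[
m(\Gamma)=\frac1b\inf_\pi\E\regret_b(\pi,w),\qquad D(\Gamma)=\frac1b\E\|w-\xi\|^2,\qquad I(\Gamma)=\frac1bI(\xi;w).
\]
Define
\begin{equation}\label{eq:primal}
\Phi_b(r,\alpha)=\sup\big\{\theta\,m(\Gamma):\ 0<\theta\le1,\ \Gamma\in\mathcal Q_b,\ \ \theta D(\Gamma)\le r^2,\ \ \theta I(\Gamma)\le\alpha\big\}.
\end{equation}

\begin{theorem}[Exact Data-Driven Value]\label{thm:main}
Let Assumption~\ref{as} hold, and let $r>0$ and $\alpha\in[0,\infty)$. The limit $\Phi(r,\alpha)=\lim_{b\to\infty}\Phi_b(r,\alpha)$ exists, and
\[
V_T(\Ph,r)\longrightarrow\Phi(r,\alpha)\quad\text{in probability}.
\]
Moreover $\Phi(r,0)=\gro r^2$, and for every $b$,
\begin{equation}\label{eq:sandwich}
(1+\delta_b/r)^{-1}\sqrt{\Phi_b(r,\alpha)}\ \le\ \sqrt{\Phi(r,\alpha)}\ \le\ (1+\delta_b/r)\sqrt{\Phi_b(r,\alpha)}+\eta_b(r+s).
\end{equation}
\end{theorem}

The formula describes the worst-case disturbance. The adversary picks one data trajectory and passes its first $\theta T$ steps through a noisy channel. As long as the channel has revealed fewer than $\log N$ nats, the controller cannot tell which trajectory was picked. The adversary leaves the remaining steps unperturbed.

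The constraints in \eqref{eq:primal} can be dualized. Let $\psi_b(\gamma,\lambda)=\sup_{\Gamma\in\mathcal Q_b}\{m(\Gamma)-\gamma D(\Gamma)-\lambda I(\Gamma)\}$.

\begin{lemma}[Duality]\label{lem:dual}
Under Assumption~\ref{as}, for $r>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:dual}
\Phi_b(r,\alpha)=\inf_{\gamma>\gamma_b,\ \lambda>0}\big\{\gamma r^2+\lambda\alpha+[\psi_b(\gamma,\lambda)]_+\big\}.
\end{equation}
Furthermore, $\Phi_b(r,0)=\gamma_br^2$ and $\Phi_b(r,\alpha)\le\gro(r+s)^2$.
\end{lemma}

\subsection{Solution for White Gaussian Data}
An LTI controller corresponds to a bounded transfer function $Z(\omega)=\sum_{k\ge1}Z_k\e^{-j\omega k}$ with real coefficients. Its regret operator is $C_Z=(Z-H)^*(Z-H)$, where $H(\omega)=\sum_{k\ge0}H_k\e^{j\omega k}$. In these coordinates, the optimal value of the dual problem of \cite[Theorem 5]{kargin} is
\begin{equation}\label{eq:J}
J(r)=\inf_{Z,\ \gamma>\|C_Z\|_\infty}\big\{\gamma r^2+\Tr\big[\gamma C_Z(\gamma I-C_Z)^{-1}\big]\big\}.
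\end{equation}
For $\gamma,\lambda>0$ and $c<\gamma$, define
\begin{equation}\label{eq:h}
h_{\gamma,\lambda}(c)=\frac{\gamma c}{\gamma-c}-\min_{0<a\le1}\Big\{\frac{\gamma^2a}{\gamma-c}-\frac\lambda2\log a\Big\}.
\end{equation}
The minimizer is $a=\min\{1,\lambda(\gamma-c)/(2\gamma^2)\}$. This is the reverse water-filling rule of rate-distortion theory.

\begin{theorem}[Frequency-Domain Formula]\label{thm:gauss}
If the $\xi_t$ are iid $\mathcal N(0,I_p)$, then for $r>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:gauss}
\Phi(r,\alpha)=\inf_{Z,\ \gamma>\|C_Z\|_\infty,\ \lambda>0}\big\{\gamma r^2+\lambda\alpha+[\Tr h_{\gamma,\lambda}(C_Z)]_+\big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:gauss}, put $a_0=\e^{-2\alpha/p}$. Then
\[
\Phi(r,\alpha)\le J(r)-\sigma^2a_0 .
\]
If $\alpha>0$ and $r^2>pa_0$, then also $\Phi(r,\alpha)\ge(1-a_0)\,J\big(\sqrt{(r^2-pa_0)/(1-a_0)}\big)$. In particular, $\Phi(r,\alpha)\to J(r)$ as $\alpha\to\infty$.
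\end{corollary}

\begin{remark}
The data-driven value is optimistic because a nonlinear controller can recognize the training trajectories. On fresh white Gaussian noise, every controller has asymptotic regret at least $\sigma^2$ per step. Whenever $\Phi(r,\alpha)<\sigma^2$, the data-driven value therefore fails to bound the true regret of any controller. At $\alpha=0$ this inequality reads $\gro r^2<\sigma^2$.
\end{remark}

\subsection{The Sample Complexity of DR-RO Control}
The next theorem does not use Assumption~\ref{as}.

\begin{theorem}[Sample Complexity]\label{thm:learn}
Fix $r,B>0$ and $\alpha\in[0,\infty)$. Put $c_0=204\,(B/r)(1+B/r)$ and $\kappa=1+c_0\e^{-2\alpha/p}$.
\begin{itemize}
\item[(i)] With probability tending to one, uniformly over $\PP\in\mathcal P_T(B)$, all causal controllers simultaneously satisfy
\[
\kappa^{-1}\Rs_T(\pi;\PP,r)\le\Rs_T(\pi;\Ph,r)\le\kappa\,\Rs_T(\pi;\PP,r).
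\]
\item[(ii)] If $B^2\ge p$, then
\[
\sigma^2\,\e^{-2\alpha/p}\ \le\ \liminf_{T\to\infty}\mathcal E_T\ \le\ \limsup_{T\to\infty}\mathcal E_T\ \le\ c_0(2+c_0)\,\gro(r+B)^2\,\e^{-2\alpha/p}.
\]
The upper bound is met by any rule with $\Rs_T(\hat\pi;\Ph,r)\le V_T(\Ph,r)+1/T$.
\end{itemize}
\end{theorem}

So if $\sigma>0$ and $B^2\ge p$, the least exponent $\alpha$ that allows asymptotic excess $\eps$ is $\frac p2\log(1/\eps)+O(1)$ as $\eps\to0$. The rate $N^{-2/(pT)}$ is the square of the usual rate $N^{-1/(pT)}$ at which the center $\Ph$ approaches $\PP$.

\section{An Algorithm for Controller Synthesis}\label{sec:alg}
We now describe the controller behind the upper bound in Theorem~\ref{thm:main}. Fix $b$, $\gamma>\gamma_b$, $\lambda>0$ and $\eps>0$.

\subsection{A Pointwise Certificate}
The quantity $\psi_b$ bounds an expectation. The next lemma turns it into an inequality that holds for every disturbance.

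\begin{lemma}[Certificate]\label{lem:cert}
Under Assumption~\ref{as}, there are a bounded strictly causal map $\beta:\R^{pb}\to\R^{db}$, a bounded Borel function $g$, and $\varphi\in L^1(\mu_b)$ such that, for all $\xi,w\in\R^{pb}$,
\begin{equation}\label{eq:cert}
\|\Eb_bw+\beta(w)\|^2\le(\gamma+\eps)\|w-\xi\|^2+\lambda g(\xi,w)+\varphi(\xi).
\end{equation}
Here $\int\varphi\,d\mu_b\le b(\psi_b(\gamma,\lambda)+\eps)$, and $\int\e^{g(\xi,w)}\mu_b(d\xi)\le1$ for every $w$. As $w$ varies, there is only a finite number $G$ of distinct functions $g(\cdot,w)$.
\end{lemma}

The function $g$ plays the role of a log-likelihood ratio. By \eqref{eq:cert}, the block controller $\Zb_bw+\beta(w)$ can do badly only if evidence accumulates about which trajectory is being perturbed.

\subsection{Algorithm Description}
Algorithm 1 runs on $n\le T/b$ consecutive blocks $w_1,\dots,w_n\in\R^{pb}$. It uses reference trajectories $\zeta^i=(\zeta^i_1,\dots,\zeta^i_n)$, $i\le N$. For iid disturbances these are the data. For dependent disturbances they are block-independent approximations of the data, constructed in Appendix~\ref{app:main}.

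Let $c_\gamma=\gamma\gamma_b/(\gamma-\gamma_b)$, so that for all vectors $y,y'$,
\begin{equation}\label{eq:young}
\gamma_b\|y+y'\|^2\le\gamma\|y\|^2+c_\gamma\|y'\|^2 .
\end{equation}
Choose $K$ so that $\chi(\zeta):=c_\gamma\|\zeta\|^2\one\{\|\zeta\|>K\}$ satisfies $\int\chi\,d\mu_b\le\eps$. Choose an integer $L>\eps^{-1}\log G$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: List-Decoding Controller}
\smallskip\hrule\smallskip
\noindent Start with all $N$ scores at zero, an empty list, and uniform weights $a=(a_0,\dots,a_L)$. For $j=1,\dots,n$:
\begin{enumerate}
\item If $l\ge1$ and the list has an $l$th entry $i_l$, let $\beta^l_j$ be the constant map $-\Eb_b\zeta^{i_l}_j\one\{\|\zeta^{i_l}_j\|\le K\}$. For all other $l\in\{0,\dots,L\}$, let $\beta_j^l=\beta$.
\item During block $j$, play $\Zb_bw_j+\sum_la_l\beta^l_j(w_j)$. The block regret is $f_j(a)=\|\Eb_bw_j+\sum_la_l\beta^l_j(w_j)\|^2$.
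\item Add $g(\zeta^i_j,w_j)$ to the score of each $i$. Append to the list every index whose score has reached $\log N+\eps T$ for the first time.
\item Replace $a$ by the Euclidean projection of $a-T^{-1/2}\nabla f_j(a)$ onto the probability simplex.
\end{enumerate}
\hrule\medskip

Each list entry contributes the RO controller recentered at one reference trajectory. The weights combine these with the default controller.

\begin{lemma}[Pathwise Guarantee]\label{lem:path}
Let the blocks $\zeta^i_j$ be iid with law $\mu_b$. There is a constant $C$, independent of $T$ and $N$, such that the following holds with probability at least $1-G^T\e^{-\eps LT}$. For every $i$ and every $w$, the sum of the block regrets of Algorithm 1 is at most
\[
(\gamma+\eps)\|w-\zeta^i\|^2+\lambda(\log N+\eps T)+\max_{0\le k\le n}\sum_{j\le k}\varphi(\zeta^i_j)+\sum_{j\le n}\chi(\zeta^i_j)+C\,\frac{T+\|w\|^2}{\sqrt T}.
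\]
\end{lemma}

The final controller averages the outputs of $b$ copies of Algorithm 1, one for each placement of the block boundaries. Averaging stops the adversary from concentrating its energy at those boundaries.

\section{A Closed-Form Example}
Take the scalar plant $A=0$, $B_u=Q=R=1$, $B_w=\sqrt2$, with standard white Gaussian data. Then $H_0=-1$ and $H_k=0$ for $k\ge1$, so regret is one-step prediction error. Since $\eta_1=\delta_1=0$, \eqref{eq:sandwich} gives $\Phi=\Phi_1$.

Here $m(\Gamma)$ is the variance $\varsigma^2$ of $w$, and we may take $\E w=0$. If $\rho$ is the correlation of $\xi$ and $w$, then $D=\varsigma^2+1-2\rho\varsigma$ and $I\ge-\frac12\log(1-\rho^2)$, with equality for Gaussian pairs. Maximizing $\varsigma$ gives
\[
\Phi(r,\alpha)=\sup_{\theta}\Big(\sqrt{\theta\,(1-\e^{-2\alpha/\theta})}+\sqrt{r^2-\theta\,\e^{-2\alpha/\theta}}\Big)^2,
\]
where $\theta\in(0,1]$ is subject to $\theta\e^{-2\alpha/\theta}\le r^2$. The value rises from $r^2$ at $\alpha=0$ to $J(r)=(1+r)^2$ as $\alpha\to\infty$.

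The parameter $\theta$ cannot be dropped. For $r=1$ and $N\approx2^{T/2}$, the choice $\theta=1$ gives $2$, whereas $\theta=\frac12$ gives $(5+\sqrt{21})/4\approx2.40$.

\section{Conclusion and Future Works}
We found the long-horizon value of data-driven DR-RO control over all causal controllers, and the order of the sample size needed to learn a near-optimal controller for an arbitrary nominal law of bounded power. The sample size enters as an information budget, which links RO control, entropic transport and the infinite-horizon DR-RO problem.

Several questions remain. Our statements are asymptotic in $T$, and the constants in Theorem~\ref{thm:learn}(ii) do not match. The hard instances in that theorem are not stationary, and structured classes of nominal laws can be much easier to learn. Lemma~\ref{lem:cert} is an existence result, and we make no claim about the cost of computing its certificate. Extensions to the LQR cost and to measurement feedback are also open.

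\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Proof of Lemma~\ref{lem:dual}}
\paragraph{Step 1: Two Bounds on $m$.} The controller $\Zb_b$ gives $bm(\Gamma)\le\gamma_b\E\|w\|^2$. Hence $\theta m\le\gamma_b(\sqrt{\theta D}+\sqrt\theta s)^2$, and so $\Phi_b\le\gro(r+s)^2$.

Next take a corner of $\Hb_b$ of norm $\sqrt{\gamma_b}$, with rows $1,\dots,t$. Let $y$ be a unit vector, supported on times $t,\dots,b$, that attains its norm. For $c>0$ let $w=\pm cy$, with a fair sign independent of $\xi$. Then $\pi_1,\dots,\pi_t$ do not depend on the sign, so this coupling has
\begin{equation}\label{eq:sign}
m\ge\gamma_bc^2/b,\qquad D=c^2/b+s^2,\qquad I=0 .
\end{equation}
Taking $\theta=r^2/D$ and $c\to\infty$ gives $\Phi_b(r,0)\ge\gamma_br^2$.

\paragraph{Step 2: The Case $\alpha>0$.} The inequality $\le$ in \eqref{eq:dual} is weak duality, and it holds for all $\alpha\ge0$. On $\mathcal Q_b$, the function $m$ is concave, $D$ is affine, and $I$ is convex because the marginal of $\xi$ is fixed. Consider the set of triples $(m',D',I')\in\R^3$ with $m'\le\theta m(\Gamma)$, $D'\ge\theta D(\Gamma)$ and $I'\ge\theta I(\Gamma)$ for some $(\theta,\Gamma)$. It is convex: to combine two points with weights $t_1,t_2$, take $\theta=t_1\theta_1+t_2\theta_2$ and mix the couplings with weights $t_i\theta_i/\theta$.

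The choice $w=0$ with small $\theta$ is strictly feasible. By Lagrange duality there are $\gamma,\lambda\ge0$ with
\[
\Phi_b(r,\alpha)=\gamma r^2+\lambda\alpha+\Big[\sup_{I(\Gamma)<\infty}(m-\gamma D-\lambda I)\Big]_+ .
\]
The left side is finite, so \eqref{eq:sign} forces $\gamma\ge\gamma_b$. Increasing both multipliers by $\eps$ increases the right side by at most $\eps(r^2+\alpha)$. This proves \eqref{eq:dual}.

\paragraph{Step 3: The Case $\alpha=0$.} By Step 1 and weak duality, it suffices to show that for each $\gamma>\gamma_b$ we have $\psi_b(\gamma,\lambda)\le0$ when $\lambda$ is large. With $\bar\xi=\E[\xi\mid w]$,
\[
b(m-\gamma D)\le-(\gamma-\gamma_b)\E\|w\|^2+2\gamma\E\langle w,\bar\xi\rangle-\gamma bs^2\le\frac{\gamma^2}{\gamma-\gamma_b}\E\|\bar\xi\|^2-\gamma bs^2 .
\]
The right side is bounded uniformly in $\Gamma$. Since $\E\xi=0$, Pinsker's inequality gives, for every $M>0$,
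\[
\|\bar\xi\|_{L^2}\le M\sqrt{2bI(\Gamma)}+\|\xi\one\{\|\xi\|>M\}\|_{L^2}.
\]
So there is $I_0>0$ such that $m-\gamma D\le0$ whenever $I(\Gamma)\le I_0$. Choose $\lambda$ so that $\lambda I_0$ exceeds the uniform bound on $m-\gamma D$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Write $\psi=\psi_b(\gamma,\lambda)$. The preceding proof shows that $\psi<\infty$. The coupling $\Gamma_0$ with $w=0$ shows that $\psi\ge-\gamma s^2$.

\paragraph{Step 1: An Affine Payoff.} Let $\beta$ range over bounded continuous strictly causal maps. Let $g$ range over bounded Lipschitz functions that vanish for large $\|w\|$ and satisfy $\int\e^{g(\xi,w)}\mu_b(d\xi)\le1$ for all $w$. Both classes are convex. Define
\[
\mathcal L(\Gamma;\beta,g)=\frac1b\,\E_\Gamma\big[\|\Eb_bw+\beta(w)\|^2-\gamma\|w-\xi\|^2-\lambda g(\xi,w)\big].
\]
This is affine in $\Gamma$ and convex in $(\beta,g)$. Bounded continuous functions are dense in $L^2$, so $\inf_\beta\E\|\Eb_bw+\beta(w)\|^2=bm(\Gamma)$.

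Let $\nu$ be the law of $w$. By the Donsker--Varadhan formula and bounded convergence, $I(\xi;w)$ is the supremum of $\E_\Gamma f-\log\E_{\mu_b\otimes\nu}\e^f$ over compactly supported Lipschitz $f$. For such $f$, the function $g=f-\log\int\e^{f(\xi',w)}\mu_b(d\xi')$ is admissible, and Jensen's inequality gives $\E_\Gamma g\ge\E_\Gamma f-\log\E_{\mu_b\otimes\nu}\e^f$. Therefore $\inf_{\beta,g}\mathcal L(\Gamma;\beta,g)\le\psi$ for every $\Gamma\in\mathcal Q_b$, including those with infinite information.

\paragraph{Step 2: Minimax on a Compact Set.} For $M>0$, the set $\mathcal Q^M=\{\Gamma\in\mathcal Q_b:\E\|w\|^2\le M\}$ is convex and weakly compact. Since $\gamma>\gamma_b$, the continuous integrand of $\mathcal L$ is bounded above by a multiple of $1+\|\xi\|^2$, whose expectation does not depend on $\Gamma$. So $\mathcal L$ is upper semicontinuous in $\Gamma$.

Fan's theorem \cite{fan} allows the exchange of supremum and infimum for a payoff that is concave and upper semicontinuous on a compact convex set, and convex in the other variable. It yields $(\beta,g)$, depending on $M$, with $\mathcal L\le\psi+\eps/3$ on $\mathcal Q^M$.

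\paragraph{Step 3: Removing the Moment Bound.} Suppose $\E_\Gamma\|w\|^2>M$, and put $t=M/\E_\Gamma\|w\|^2$. Then $t\Gamma+(1-t)\Gamma_0\in\mathcal Q^M$. Jensen's inequality gives $\int g(\xi,0)\,\mu_b(d\xi)\le0$, so $\mathcal L(\Gamma_0)\ge-\gamma s^2$. Since $\mathcal L$ is affine, every $\Gamma\in\mathcal Q_b$ satisfies
\[
\mathcal L(\Gamma)\le\psi+\frac\eps3+\frac{\psi+\eps/3+\gamma s^2}{M}\,\E_\Gamma\|w\|^2 .
\]
The numerator does not depend on $M$, and $\E\|w\|^2\le2bD+2bs^2$. For large $M$ we conclude that
\begin{equation}\label{eq:allG}
\mathcal L(\Gamma)-\eps D(\Gamma)\le\psi+2\eps/3\qquad\text{for all }\Gamma\in\mathcal Q_b .
\end{equation}

\paragraph{Step 4: The Pointwise Form.} Put
\[
\varphi_0(\xi)=\sup_w\big[\|\Eb_bw+\beta(w)\|^2-(\gamma+\eps)\|w-\xi\|^2-\lambda g(\xi,w)\big].
\]
Then $|\varphi_0(\xi)|=O(1+\|\xi\|^2)$, and any $w$ within $1$ of the supremum has norm $O(1+\|\xi\|)$. By continuity, near-maximizers $w(\xi)$ can be chosen measurably from a countable dense set. Applying \eqref{eq:allG} to the law of $(\xi,w(\xi))$ gives $\int\varphi_0\,d\mu_b\le b(\psi+2\eps/3)$.

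Finally, $g$ is Lipschitz and vanishes for large $\|w\|$. So there is a Borel map $q$ with finite range such that $\lambda|g(\xi,w)-g(\xi,q(w))|\le\eps/3$ everywhere. Replace $g$ by $g(\xi,q(w))$ and take $\varphi=\varphi_0+\eps/3$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
\paragraph{Step 1: The List Is Short for Every Disturbance.} Fix $w$. For each $i$, the exponential of the score is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $i$ is ever listed with probability at most $\e^{-\eps T}/N$. These events are independent across $i$. So at least $L$ indices are listed with probability at most $N^L(\e^{-\eps T}/N)^L=\e^{-\eps LT}$.

The list depends on $w$ only through the sequence of functions $g(\cdot,w_j)$, and there are at most $G^T$ such sequences. Outside an event of probability $G^T\e^{-\eps LT}$, the list therefore has fewer than $L$ entries for all $w$.

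\paragraph{Step 2: One Vertex of the Simplex Is Good.} Fix $i$ and $w$. If $i$ is listed at the end of block $k$, let $l$ be its position in the list. Otherwise let $k=n$ and $l=0$. In both cases
\[
\sum_{j\le k}g(\zeta^i_j,w_j)\le\log N+\eps T+\sup|g| .
\]
For $j\le k$ we have $\beta_j^l=\beta$, and we apply \eqref{eq:cert} with $\xi=\zeta^i_j$. For $j>k$, \eqref{eq:young} gives
\[
\|\Eb_bw_j+\beta^l_j\|^2\le\gamma\|w_j-\zeta^i_j\|^2+\chi(\zeta^i_j).
\]
Summing, the $l$th vertex satisfies the claimed bound with the last term replaced by $\lambda\sup|g|$.

\paragraph{Step 3: Aggregation.} Projected gradient descent with step $\tau$ on a convex set of diameter $\Delta$ incurs, on any sequence of convex losses, at most $\Delta^2/(2\tau)+\frac\tau2\sum_j\|\nabla f_j\|^2$ more than any fixed point of the set \cite{zinkevich}. All $\beta^l_j$ are bounded by a constant, and $L$ is a constant. Hence $\|\nabla f_j\|^2=O(1+\|w_j\|^2)$ on the simplex. Take $\Delta^2=2$ and $\tau=T^{-1/2}$. \qed

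\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first replace the data by block-independent trajectories. We then prove an upper and a lower bound for fixed $b$, and finally let $b\to\infty$.

\paragraph{Step 1: Block-Independent References.} For an offset $o\in\{0,\dots,b-1\}$, cut $\{1,\dots,T\}$ after each time congruent to $o$ modulo $b$. This gives full blocks and at most two shorter end pieces. On the end pieces put $\zeta^{i,o}=\xi^i$. On each full block, define $\zeta^{i,o}$ by evaluating $F$ after replacing the variables $U_k$ of trajectory $i$ outside that block by fresh independent copies. Different blocks use different copies.

For each $o$, the full blocks of the $\zeta^{i,o}$ are iid with law $\mu_b$. On a block, $\xi^i$ and $\zeta^{i,o}$ are conditionally iid given the $U_k$ in that block, so their mean squared distance there is $b\delta_b^2$. The pairs of blocks form a stationary function of an iid sequence. The $L^1$ ergodic theorem applies to each $i$, and averaging over $i$ preserves $L^1$ convergence. Thus
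\begin{equation}\label{eq:ref}
\frac1{NT}\sum_i\|\xi^i-\zeta^{i,o}\|^2\to\delta_b^2,\qquad \frac1{NT}\sum_i\|\xi^i\|^2\to s^2\qquad\text{in }L^1 .
\end{equation}
A controller may depend on these auxiliary variables, since $V_T$ is an infimum over all controllers.

\paragraph{Step 2: The Upper Bound.} Fix $\gamma>\gamma_b$ and $\lambda,\eps>0$. Let $\pi^o$ run Algorithm 1 on the full blocks of offset $o$, with references $\zeta^{i,o}$. On an end piece, let it use the leading principal submatrix of $\Zb_b$. By \eqref{eq:young}, its regret on that piece is at most $\gamma\|w-\xi^i\|^2+c_\gamma\|\xi^i\|^2$, with both norms restricted to the piece. The last term has expectation $O(b)$.

Let $\Hb^o$ be the block diagonal part of $\Hb_T$ for this partition. Then $\|\pi^o(w)-\Hb^ow\|^2$ is the sum of the regrets over the pieces. Times $t$ and $t+k$ lie in the same piece for a fraction $[1-k/b]_+$ of the offsets. Hence $\|\Hb_T-\frac1b\sum_o\Hb^o\|\le\eta_b$, and $\pi=\frac1b\sum_o\pi^o$ satisfies
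\begin{equation}\label{eq:avg}
\|\pi(w)-\Hb_Tw\|\le\Big(\frac1b\sum_o\|\pi^o(w)-\Hb^ow\|^2\Big)^{1/2}+\eta_b\|w\| .
\end{equation}

Any $\QQ$ in the ball around $\Ph$ is the law of $w$ in a pair $(i,w)$ with $i$ uniform and $\E\|w-\xi^i\|^2\le r^2T$. By \eqref{eq:ref}, uniformly over such pairs,
\[
T^{-1}\E\|w-\zeta^{i,o}\|^2\le(r+\delta_b)^2+o_P(1),\qquad T^{-1}\E\|w\|^2\le(r+s)^2+o_P(1).
\]
By the strong law, $\frac1n\max_{0\le k\le n}\sum_{j\le k}\varphi(\zeta_j)\to[\int\varphi\,d\mu_b]_+$ almost surely for iid blocks $\zeta_j$. The convergence also holds in $L^1$, because the sequence is dominated by the uniformly integrable averages of $|\varphi(\zeta_j)|$. It is therefore preserved by averaging over $i$. The same applies to the averages of $\chi$.

Now take expectations over $(i,w)$ in Lemma~\ref{lem:path} and use \eqref{eq:avg}. This gives
\[
\sqrt{V_T(\Ph,r)}\le\Big((\gamma+\eps)(r+\delta_b)^2+\lambda(\alpha+\eps)+[\psi_b(\gamma,\lambda)]_++2\eps\Big)^{1/2}+\eta_b(r+s)+o_P(1).
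\]
Since $\gamma,\lambda,\eps$ are arbitrary, Lemma~\ref{lem:dual} yields
\begin{equation}\label{eq:up}
\sqrt{V_T(\Ph,r)}\le(1+\delta_b/r)\sqrt{\Phi_b(r,\alpha)}+\eta_b(r+s)+o_P(1).
\end{equation}

\paragraph{Step 3: A Bounded Minorant of the Regret.} Fix $\Gamma\in\mathcal Q_b$ with $w$-marginal $\nu$, and fix $\eps>0$. For $kb\le T$, put $y=\Hb_{kb}w_{1:kb}$. Let $[\cdot]_\Lambda$ be the projection onto the ball of radius $\Lambda$ in $\R^d$, and set
\[
\ell_\pi(w_{1:kb})=\sum_{t\le kb}\big\|[\pi_t(w)]_\Lambda-[y_t]_\Lambda\big\|^2\ \in\ [0,4\Lambda^2T].
\]
We claim that $\Lambda$ can be chosen, independently of $k$, $T$ and $\pi$, so that
\begin{equation}\label{eq:clip}
\E_{\nu^{\otimes k}}\,\ell_\pi\ge kb\,(m(\Gamma)-\eps).
\end{equation}
Under $\nu^{\otimes k}$, $y_t$ is its within-block part plus a term from later blocks, and that term is independent of the current and earlier blocks. So every strictly causal predictor of $y$, including $[\pi]_\Lambda$, has mean squared error at least $kb\,m(\Gamma)$. Also $\|y_t\|^2\le(\sum_l\|H_l\|)\sum_l\|H_l\|\|w_{t+l}\|^2$, so the variables $\|y_t\|^2$ are uniformly integrable over all $t$ and $k$. Hence $\sup_{t,k}\E\|y_t-[y_t]_\Lambda\|^2\to0$ as $\Lambda\to\infty$. The triangle inequality in $L^2$ gives \eqref{eq:clip}.

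The disturbances after time $kb$ contribute to the first $kb$ rows of $\Hb_Tw$ a vector of norm at most
\[
X(w)=\sum_{l\ge1}\|H_l\|\,\|w_{kb+1:\min(kb+l,T)}\| .
\]
Projection is nonexpansive, so $\sqrt{\regret_T}\ge\sqrt{\ell_\pi}-X$. Therefore
\begin{equation}\label{eq:minor}
\regret_T(\pi,w)\ge\ell_\pi(w_{1:kb})-4\Lambda\sqrt T\,X(w).
\end{equation}

\paragraph{Step 4: The Lower Bound.} Take $(\theta,\Gamma)$ feasible in \eqref{eq:primal}. After an arbitrarily small decrease of $\theta$, we have $\theta D(\Gamma)<r^2$, and either $I(\Gamma)=0$ or $\theta I(\Gamma)<\alpha$. Let $k=\lfloor\theta T/b\rfloor$, and let $\Ph'$ be the empirical law of the references $\zeta^{i,0}$.

Define $\Qh$ as follows. Pick $i$ uniformly, pass the first $k$ blocks of $\zeta^{i,0}$ independently through the channel $\Gamma(dw\mid\xi)$, and copy the remaining coordinates. By the law of large numbers, the cost of this coupling is $T(\theta D(\Gamma)+o_P(1))$. So $\Qh$ lies in the ball around $\Ph'$ with probability tending to one. Also $\E\,\E_{\Qh}X\le s\sum_l\sqrt l\,\|H_l\|=O(1)$.

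We use the soft covering lemma \cite{wyner,cuff}, which holds on general alphabets. It says that if $N\ge\e^{k(I(\xi;w)+\delta)}$ for some fixed $\delta>0$, then the output law of $k$ channel uses, with input uniform over $N$ independent draws from $\mu_b^{\otimes k}$, has expected total variation distance $o(1)$ from $\nu^{\otimes k}$. Its hypothesis holds for large $T$ when $\theta I(\Gamma)<\alpha$. When $I(\Gamma)=0$, the output law equals $\nu^{\otimes k}$.

Since $0\le\ell_\pi\le4\Lambda^2T$, \eqref{eq:clip} and \eqref{eq:minor} give, uniformly in $\pi$,
\[
T^{-1}\E_{\Qh}\regret_T(\pi,w)\ge\theta(m(\Gamma)-\eps)-o_P(1).
\]
Hence $V_T(\Ph',r)\ge\Phi_b(r,\alpha)-o_P(1)$. By \eqref{eq:cont} and \eqref{eq:ref},
\begin{equation}\label{eq:low}
\sqrt{V_T(\Ph,r)}\ge(1+\delta_b/r)^{-1}\sqrt{\Phi_b(r,\alpha)}-o_P(1).
\end{equation}

\paragraph{Step 5: The Limit.} The deterministic lower bound in \eqref{eq:low} for any $b$ is at most the deterministic upper bound in \eqref{eq:up} for any $b'$. The $\Phi_b$ are bounded, and $\delta_b,\eta_b\to0$. So $\limsup_b\Phi_b\le\liminf_b\Phi_b$, and $V_T(\Ph,r)$ converges in probability to the common value. This also proves \eqref{eq:sandwich}. Finally, $\Phi(r,0)=\lim_b\gamma_br^2=\gro r^2$. \qed

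\subsection{Proof of Theorem~\ref{thm:gauss}}
Write $h=h_{\gamma,\lambda}$. Maximizing first over $\varsigma$ and putting $a=1-\rho^2$ shows that
\begin{equation}\label{eq:hvar}
h(c)=\max_{\varsigma\ge0,\ 0\le\rho<1}\Big\{c\varsigma^2-\gamma(\varsigma^2+1-2\rho\varsigma)+\frac\lambda2\log(1-\rho^2)\Big\}.
\end{equation}
The maximizer $(\varsigma(c),\rho(c))$ is unique, with $\varsigma=\gamma\rho/(\gamma-c)$. So $h$ is convex, nondecreasing and continuously differentiable, with $h'=\varsigma^2$. Also $h\ge-\gamma$, and $h(c)\to\infty$ as $c\uparrow\gamma$. We use two standard consequences of monotonicity and convexity: $\tr h$ is monotone in the Loewner order, and $\tr h(W^*CW)\le\tr W^*h(C)W$ for every isometry $W$.

\paragraph{Step 1: The Inequality $\le$.} Let $\gamma>\|C_Z\|_\infty$, and let $\Cb$ be the $b$-step Toeplitz section of $C_Z$. The $b$-step section of $Z$ is a controller with regret at most $w^\top\Cb w$. In particular $\gamma>\gamma_b$.

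Take $\Gamma\in\mathcal Q_b$ and use an orthonormal eigenbasis of $\Cb$, with eigenvalues $c_i$. The coordinates $\xi_i$ are iid standard normal. Put $\varsigma_i^2=\E w_i^2$ and $\rho_i=|\E\xi_iw_i|/\varsigma_i$, with $\rho_i=0$ if $\varsigma_i=0$. Independence of the $\xi_i$ and the Gaussian rate-distortion bound give
\[
I(\xi;w)\ge\sum_iI(\xi_i;w_i)\ge-\frac12\sum_i\log(1-\rho_i^2).
\]
By \eqref{eq:hvar}, $b(m-\gamma D-\lambda I)\le\sum_ih(c_i)=\tr h(\Cb)\le b\Tr h(C_Z)$. The last step holds because $\Cb$ is a compression of multiplication by $C_Z$. Thus $\psi_b\le\Tr h(C_Z)$ for every $b$, and Lemma~\ref{lem:dual} gives $\le$ in \eqref{eq:gauss}.

\paragraph{Step 2: A Finite-Horizon Saddle Point.} Fix $\gamma>\gamma_b$ and $\lambda>0$. For strictly block lower triangular $\Zb$, put $\Cb_\Zb=(\Zb-\Hb_b)^\top(\Zb-\Hb_b)$. The set $\{\Zb:\Cb_\Zb\prec\gamma I\}$ is nonempty, open and bounded, and $\tr h(\Cb_\Zb)$ tends to infinity at its boundary. Let $\Zb_\star$ be a minimizer, and put $\Cb_\star=\Cb_{\Zb_\star}$. The first-order condition says that $\Zb_\star$ also minimizes the convex quadratic $\Zb\mapsto\tr(\Cb_\Zb\,h'(\Cb_\star))$.

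In an eigenbasis of $\Cb_\star$, with eigenvalues $c_i$, set
\[
w_i=\varsigma(c_i)\big(\rho(c_i)\xi_i+\sqrt{1-\rho(c_i)^2}\,\xi_i'\big),
\]
where $\xi'$ is an independent copy of $\xi$. Then $w$ is centered Gaussian with covariance $h'(\Cb_\star)$. Its best causal predictor is linear, so $bm=\tr(\Cb_\star h'(\Cb_\star))$. This coupling attains \eqref{eq:hvar} in every coordinate. Hence
\begin{equation}\label{eq:psilow}
\psi_b(\gamma,\lambda)\ge b^{-1}\tr h(\Cb_\star).
\end{equation}

\paragraph{Step 3: Averaging along Diagonals.} Let $W_p(\omega)$ be the isometry with blocks $b^{-1/2}\e^{j\omega t}I_p$, $t=1,\dots,b$, and define $W_d$ likewise. Then
\[
E:=W_d^*(\Zb_\star-\Hb_b)W_p=Z-\sum_k[1-k/b]_+H_k\e^{j\omega k}
\]
for a strictly causal $Z$ with finite impulse response. We have $E^*E\preceq W_p^*\Cb_\star W_p$, and the frequency average of $W_pW_p^*$ is $I/b$. With \eqref{eq:psilow}, this gives $\Tr h(E^*E)\le\psi_b(\gamma,\lambda)$ and $\|E\|_\infty^2<\gamma$.

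Since $\|Z-H-E\|_\infty\le\eta_b$, we have $C_Z\preceq E^*E+\eps_bI$, where $\eps_b=2\sqrt\gamma\,\eta_b+\eta_b^2$. In \eqref{eq:hvar}, $\varsigma^2\le2(\varsigma^2+1-2\rho\varsigma)+2$. Hence $h_{\gamma+2\eps_b,\lambda}(c+\eps_b)\le h_{\gamma,\lambda}(c)+2\eps_b$.

So $(Z,\gamma+2\eps_b,\lambda)$ is feasible in \eqref{eq:gauss}, with objective at most
\[
\gamma r^2+\lambda\alpha+[\psi_b(\gamma,\lambda)]_++2\eps_b(r^2+p).
\]
Choose $(\gamma,\lambda)$ within $1/b$ of optimal in \eqref{eq:dual}. Then $\gamma r^2\le\gro(r+s)^2+1$, so $\eps_b\to0$. Letting $b\to\infty$ gives $\ge$ in \eqref{eq:gauss}. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}
For $\gamma>\|C_Z\|_\infty$, put $S=\Tr[\gamma C_Z(\gamma I-C_Z)^{-1}]$. Since $Z$ and $H$ are orthogonal in $L^2$, we have $S\ge\Tr C_Z\ge\sigma^2$. If $\sigma=0$, then $H=0$ and $\Phi=J=0$. Assume $\sigma>0$.

For the upper bound, take $\lambda=2\sigma^2a_0/p$. For $0\le c<\gamma$ we have $\gamma^2/(\gamma-c)\ge\gamma\ge\gro\ge\sigma^2/p$. So the minimum in \eqref{eq:h} is at least
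\[
\min_{a>0}\Big\{\frac{\sigma^2a}p-\frac\lambda2\log a\Big\}=\frac{\sigma^2a_0+\lambda\alpha}p .
\]
Thus $\lambda\alpha+\Tr h(C_Z)\le S-\sigma^2a_0$. Also $\lambda\alpha=\sigma^2a_0\log(1/a_0)\le\sigma^2(1-a_0)\le S-\sigma^2a_0$. Together these give $\Phi\le\gamma r^2+S-\sigma^2a_0$. Now minimize over $Z$ and $\gamma$.

For the lower bound, take $a=a_0$ in \eqref{eq:h}. For every $\lambda$ this gives
\[
\gamma r^2+\lambda\alpha+\Tr h(C_Z)\ge\gamma(r^2-pa_0)+(1-a_0)S,
\]
and the claim follows from \eqref{eq:J}. The function $J$ is finite and concave in $r^2$, so it is continuous on $(0,\infty)$. The limit as $\alpha\to\infty$ follows. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}
In Steps 1 and 2 we divide all trajectories by $\sqrt T$. The nominal laws are then supported in the ball $\mathbb B$ of radius $B$ in $\R^{pT}$, the Wasserstein radius is $r$, and the loss is $\ell(w)=T^{-1}\regret_T(\pi,\sqrt Tw)\ge0$. Write $\mathcal K^t$ for the closed $t$-neighborhood of a set $\mathcal K$.

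\paragraph{Step 1: Convex Sets Control the Worst-Case Regret.} Let $\PP_1,\PP_2$ be laws on $\mathbb B$, and let $\eps>0$ and $\tau\in[0,1]$. Suppose that
\begin{equation}\label{eq:hyp}
\PP_2(\mathcal K)\le\PP_1(\mathcal K^{\eps B})+\tau\ \text{ for all closed convex }\mathcal K\subseteq\mathbb B,\qquad \E_{\PP_2}\|\xi\|^2\le\E_{\PP_1}\|\xi\|^2+\tau B^2 .
\end{equation}
Put $\Delta=B(\eps+2\sqrt\tau)$. We claim that every $\pi$ satisfies
\begin{equation}\label{eq:claim}
\Rs_T(\pi;\PP_1,r)\le\kappa'\,\Rs_T(\pi;\PP_2,r),\qquad \kappa'=\frac{(r+\Delta)^2+2B\Delta+\tau B^2}{r^2}.
\end{equation}

Fix $\gamma\ge0$ and let $\phi(\xi)=\sup_w[\ell(w)-\gamma\|w-\xi\|^2]\ge0$. The function $\Psi=\phi+\gamma\|\cdot\|^2$ is a supremum of affine functions, so it is convex and lower semicontinuous. Let $\xi\sim\PP_1$, and let $Y$ be a measurably chosen minimizer of $\Psi$ over the points of $\mathbb B$ within $\eps B$ of $\xi$. With $\mathcal K_t=\{\Psi\le t\}\cap\mathbb B$, we have $\Psi(Y)\le t$ exactly when $\xi\in\mathcal K_t^{\eps B}$. By \eqref{eq:hyp},
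\[
\Pr(\Psi(Y)>t)\le\PP_2(\Psi>t)+\tau\qquad\text{for all }t.
\]

Take an event of probability $\tau$ on which $\Psi(Y)$ has its largest values, breaking ties at random. On this event, replace $Y$ by a minimizer of $\Psi$ over $\mathbb B$. Call the result $Y'$. For $t\ge\min_{\mathbb B}\Psi$,
\[
\Pr(\Psi(Y')>t)=[\Pr(\Psi(Y)>t)-\tau]_+\le\PP_2(\Psi>t).
\]
For smaller $t$ the right side equals $1$. Hence $\E\Psi(Y')\le\E_{\PP_2}\Psi$.

We also have $\|\xi-Y'\|_{L^2}\le\Delta$, so $\E\|Y'\|^2\ge\E_{\PP_2}\|\xi\|^2-\tau B^2-2B\Delta$. Therefore
\[
\E\phi(Y')\le\E_{\PP_2}\phi+\gamma(2B\Delta+\tau B^2).
\]
The ball of radius $r$ around $\PP_1$ lies in the ball of radius $r+\Delta$ around the law of $Y'$. Weak duality gives
\[
\Rs_T(\pi;\PP_1,r)\le\gamma(r+\Delta)^2+\E\phi(Y')\le\kappa'\big(\gamma r^2+\E_{\PP_2}\phi\big).
\]
Minimizing over $\gamma$ and using \eqref{eq:strong} proves \eqref{eq:claim}.

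\paragraph{Step 2: Proof of (i).} Put $\eps=51\e^{-2\alpha/p}$, so that $\kappa=1+4\eps(B/r)(1+B/r)$. If $\eps\ge1$, then (i) follows from \eqref{eq:cont} with $\delta=2B$. Assume $\eps<1$, which implies $\alpha>0$.

We use Dudley's polytope approximation \cite{dudley} and track its constant. Scale so that $B=1$, and let $\delta=\sqrt{\eps/2}$. The sphere of radius $2$ has a $\delta$-net $\{z_a\}$ of size
\[
n_0\le(1+4/\delta)^{pT}\le(50/\eps)^{pT/2}=(50/51)^{pT/2}\e^{\alpha T}.
\]
Given a nonempty closed convex $\mathcal K\subseteq\mathbb B$, let $y_a$ be the projection of $z_a$ onto $\mathcal K$, and let $v_a$ be the unit vector along $z_a-y_a$. The polyhedron $\Pi=\{x:\langle v_a,x-y_a\rangle\le0\text{ for all }a\}$ contains $\mathcal K$.

Let $x\in\Pi\setminus\mathcal K$. Write $x=y+tv$, where $y$ is the projection of $x$ onto $\mathcal K$, $t>0$ and $\|v\|=1$. The ray from $y$ in direction $v$ meets the sphere at a point $z$, whose projection is also $y$. Choose $a$ with $\|z-z_a\|\le\delta$. The projection and the identity minus the projection are both nonexpansive, and $\|z-y\|,\|z_a-y_a\|\ge1$. So $\|y-y_a\|\le\delta$ and $\|v-v_a\|\le\delta$. Since $\langle v,y-y_a\rangle\ge0$,
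\[
0\ge\langle v_a,x-y_a\rangle\ge t\langle v_a,v\rangle+\langle v_a-v,y-y_a\rangle\ge t/2-\delta^2 .
\]
Thus $t\le\eps$. Undoing the scaling, $\mathcal K\subseteq\Pi\subseteq\mathcal K^{\eps B}$.

Intersections of $n_0$ halfspaces in $\R^{pT}$ have VC dimension at most $2(pT+1)n_0\log_2(3n_0)$ \cite{blumer}, which is $o(N)$. For a class of VC dimension $\mathsf v$, the expected supremum of $|\Ph-\PP|$ is at most an absolute constant times $\sqrt{\mathsf v/N}$ \cite[Section 8.3]{vershynin}. The second moments of $\Ph$ and $\PP$ differ by at most $B^2/\sqrt N$ in expectation. So \eqref{eq:hyp} holds for both orderings of $(\PP,\Ph)$, with $\tau=o_P(1)$ uniformly in $\PP$. Then $\kappa'$ tends in probability to $1+2\eps B/r+(\eps^2+2\eps)B^2/r^2<\kappa$. This proves (i).

\paragraph{Step 3: The Upper Bound in (ii).} The controller $\Zb_T$ shows that $V_T\le\gro(r+B)^2$ on $\mathcal P_T(B)$. By \eqref{eq:cont}, a rule with $\Rs_T(\hat\pi;\Ph,r)\le V_T(\Ph,r)+1/T$ can be taken constant on the cells of a sufficiently fine finite partition of the data space. So measurable rules of this kind exist.

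For any such rule, on the event in (i),
\[
\Rs_T(\hat\pi;\PP,r)\le\kappa\big(V_T(\Ph,r)+1/T\big)\le\kappa^2V_T(\PP,r)+\kappa/T .
\]
Off that event, $\Rs_T(\hat\pi;\PP,r)$ is bounded by a constant, by \eqref{eq:cont} with $\delta=2B$. The upper bound follows from $\kappa^2-1\le c_0(2+c_0)\e^{-2\alpha/p}$.

\paragraph{Step 4: The Lower Bound in (ii).} We draw the nominal law at random. Fix $\alpha'>\alpha$ and $\eps>0$, and let $M=\lceil\e^{\alpha'T}\rceil$. Draw $\zeta^1,\dots,\zeta^M$ independently from $\mathcal N(0,I_{pT})$. Let $\PP$ be the empirical law of their projections onto the ball of radius $B\sqrt T$. Since $B^2\ge p$, projection moves the empirical law by $o_P(1)\sqrt T$ in $\Was$. By Theorem~\ref{thm:main}, \eqref{eq:cont} and bounded convergence,
\begin{equation}\label{eq:oracle}
\E\,V_T(\PP,r)\to\Phi(r,\alpha'),
\end{equation}
where $\Phi$ is the limit for white Gaussian data.

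By Corollary~\ref{cor:gap} and the definition of $\Phi$, there are $b$, $\theta$ and $\Gamma\in\mathcal Q_b$ with $\theta D(\Gamma)<r^2$ and $\theta m(\Gamma)\ge J(r)-\eps$. We impose no bound on $I(\Gamma)$. Build $\Qh$ from $\zeta^1,\dots,\zeta^M$ as in Step 4 of Appendix~\ref{app:main}, with $k=\lfloor\theta T/b\rfloor$. The event $\mathcal A$ that $\Qh$ lies in the ball around $\PP$ has probability tending to one.

A design rule sees the projected atoms with $N$ iid uniform indices. The index that generates $w\sim\Qh$ is different from all of these with probability at least $1-N/M$. Conditionally on any such choice of indices, and averaging over the atoms, $w_{1:kb}$ has law $\nu^{\otimes k}$ and is independent of $\hat\pi$. By \eqref{eq:clip} and \eqref{eq:minor},
\[
T\,\E\,\Rs_T(\hat\pi;\PP,r)\ge\E\big[\one_{\mathcal A}\,\E_{\Qh}\regret_T(\hat\pi,w)\big]\ge\Big(1-\frac NM\Big)kb\,(m(\Gamma)-\eps)-4\Lambda^2T\Pr(\mathcal A^c)-O(\sqrt T).
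\]
The error terms do not depend on the rule, and $N/M\to0$. So $\E\,\Rs_T(\hat\pi;\PP,r)\ge J(r)-2\eps-o(1)$.

A supremum over $\PP$ is at least an average over $\PP$. With \eqref{eq:oracle} and Corollary~\ref{cor:gap},
\[
\liminf_{T\to\infty}\mathcal E_T\ge J(r)-\Phi(r,\alpha')-2\eps\ge\sigma^2\e^{-2\alpha'/p}-2\eps .
\]
Let $\eps\downarrow0$ and $\alpha'\downarrow\alpha$. \qed

\end{document}
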